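\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\N}{\mathbf{N}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\leqct}{\leq_{\mathrm{ct}}}
\newcommand{\eqct}{=_{\mathrm{ct}}}
\newcommand{\supct}{>_{\mathrm{ct}}}
\newcommand{\onN}{{\upharpoonright}\N}
\newcommand{\card}{\mathit{card}}
\newcommand{\ord}{\mathit{ord}}
\newcommand{\Church}{\mathit{Church}}
\newcommand{\Eff}{\mathit{Eff}}
\newcommand{\It}{\mathit{It}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Kpi}{{K'}^{\infty}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{notation}{Notation}[section]
\newtheorem{remark}{Remark}[section]

\title{\large\sc Church, Cardinal and Ordinal\\
Kolmogorov Complexities:\\
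a Short Proof via Differences of R.E.\ Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
{\footnotesize\tableofcontents}

\begin{abstract}
Ferbus-Zanda and Grigorieff attached a plain Kolmogorov complexity to
four effective descriptions of a natural number: as an iterator, as the
cardinal of an r.e.\ set, as a difference of two such cardinals, and as
the order type of the quotient of an r.e.\ preorder. Their theorem
identifies these complexities, up to additive constants, with the terms
of the strict hierarchy $K$, $K^\infty$, $K'$, $\Kpi$. We give a short
and complete proof, strictness included. The two oracle emulations with
restarts of the original proof are replaced by one explicit pair of
r.e.\ sets $Y\subseteq X$: the output of a program with oracle
$\emptyset'$ is the cardinal of $X\setminus Y$, and $X$ is finite if the
program halts.
\end{abstract}

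%
\section{Kolmogorov complexities}
%
\begin{notation}\mbox{}\\
1) For $f,g:\N\to\N$, we write $f\leqct g$ if $f-g$ is bounded above,
$f\eqct g$ if $|f-g|$ is bounded, and $g\supct f$ if $f\leqct g$ holds
and $g\leqct f$ fails.
\medskip\\
2) Programs $p,q$ are binary words and $|p|$ is the length of $p$.
\medskip\\
3) ``R.e.'' stands for recursively enumerable. The halting set is
$\emptyset'$, and $\emptyset'_s$ is its finite part obtained after $s$
stages of a fixed recursive enumeration.
\end{notation}

\subsection{Halting and infinite computations}

A \emph{machine} $M$ is a deterministic Turing machine which receives a
program as input, may ask questions ``is $x$ in the oracle?'', and
prints at most one symbol $1$ at each step. Nothing printed is ever
erased. We let $M^A(p)\in\N\cup\{\infty\}$ be the number of $1$'s printed
on input $p$ with oracle $A$, \emph{whether or not the computation halts}.

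Fix a universal machine $U$ which, on input $0^e1p$, simulates the $e$-th
machine on input $p$: it prints the same number of $1$'s, and it halts
exactly when that machine does.

\begin{definition}[Kolmogorov, 1965 \cite{kolmo}; cf.\ \cite{bdc,fg02}
for infinite computations]
\begin{align*}
K^{A}(n)&=\min\{|p| : U^A(p)=n\text{ and this computation halts}\},\\
K^{A,\infty}(n)&=\min\{|p| : U^A(p)=n\}.
\end{align*}
These are written $K,K^\infty$ when $A=\emptyset$, and $K',\Kpi$ when
$A=\emptyset'$.
\end{definition}

Two elementary facts will be used throughout.
\begin{itemize}
\item[(A)] \emph{For each machine $M$ there is a constant $c$ such that
$M^A(p)=n$ implies $K^{A,\infty}(n)\leq|p|+c$, and also
$K^A(n)\leq|p|+c$ if the computation halts.}
Take $c=e+1$, where $M$ is the $e$-th machine.
\item[(B)] \emph{Given an index of an r.e.\ set $W$, oracle $\emptyset'$
decides membership in $W$, and it computes $\card(W)$ if $W$ is finite.}
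For the latter, ask for $s=0,1,\ldots$ whether a new element enters $W$
after stage $s$. At the first ``no'', count the elements enumerated so
far.
\end{itemize}

\subsection{Strictness of the hierarchy}

The following separations go back to Becher, Daicz \& Chaitin, 2001
\cite{bdc}. See Ferbus-Zanda \& Grigorieff, 2006 \cite{fgmax}, for a
general treatment. We prove them by the classical busy beaver and Berry
paradox arguments.

\begin{proposition}\label{prop:strict}
$K\supct K^\infty\supct K'\supct\Kpi$.
\end{proposition}

\begin{proof}\mbox{}\\
1) Let $A$ be $\emptyset$ or $\emptyset'$. By definition,
$K^{A,\infty}\leq K^A$. For $k\geq1$, let $b_k$ be the sum of the numbers
$U^A(p)+1$ over all $p$ with $|p|\leq k$ on which $U$ halts with oracle
$A$. It exceeds the output of each such $p$, so $K^A(b_k)>k$.

Given $k$ in binary, a machine with oracle $A$ can run all programs of
length $\leq k$ in parallel and print $U^A(p)+1$ symbols whenever some
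$p$ halts. By (A), $K^{A,\infty}(b_k)\leq\log_2k+O(1)$. This gives the
first and third inequalities.
\medskip\\
2) The number $U^\emptyset(p)$ is the cardinal of the set of printing
steps, which is r.e.\ uniformly in $p$. So (B) and (A) give
$K'\leqct K^\infty$.

The relation $U^\emptyset(p)\geq n$ is r.e., hence $\emptyset'$ decides
whether $U^\emptyset(p)=n$. Given $k$ in binary, it can therefore find
the least integer $d_k$ which is not $U^\emptyset(p)$ for any $p$ with
$|p|\leq k$. Then $K^\infty(d_k)>k$, whereas
$K'(d_k)\leq\log_2k+O(1)$.
\end{proof}

\subsection{Oracle computations and differences of r.e.\ sets}

We give a name to each printed symbol, namely the history of the
computation up to the moment it is printed.

\begin{definition}\mbox{}\\
A \emph{mark} of $p$ is a finite initial segment of a computation of $U$
on input $p$, with any oracle, whose last step prints a $1$. It records
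the successive configurations, the questions asked and the answers
received, and nothing else about the oracle. Marks are identified with
their integer codes. We let $S(A,p)$ be the set of marks of the
computation with oracle $A$.
\end{definition}

There is one mark for each printing step, so that
\begin{equation}\label{eq:count}
\card(S(A,p))=U^A(p).
\end{equation}
Since $U$ is deterministic, a mark of $p$ lies in $S(A,p)$ if and only if
all the answers it records are correct for $A$.

\begin{lemma}\label{lem:diff}\mbox{}\\
There are sets $Y_p\subseteq X_p$, r.e.\ uniformly in $p$, such that
\begin{enumerate}
\item[i.] $\card(X_p\setminus Y_p)=U^{\emptyset'}(p)$,
\item[ii.] $X_p$ is finite if $U$ halts on $p$ with oracle $\emptyset'$.
\end{enumerate}
\end{lemma}

\begin{proof}
The following sets are r.e.\ uniformly in $p$:
\begin{align*}
X_p&=\bigcup_{s\in\N}\{m\in S(\emptyset'_s,p) :
        m\text{ has at most }s\text{ steps}\},\\
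Y_p&=\{m\in X_p : m\text{ records a ``no'' about some element of }
        \emptyset'\}.
\end{align*}
i) By \eqref{eq:count}, it suffices to show that
$X_p\setminus Y_p=S(\emptyset',p)$. In a mark of $X_p\setminus Y_p$,
every ``yes'' is correct for $\emptyset'$ because
$\emptyset'_s\subseteq\emptyset'$, and every ``no'' is correct by the
definition of $Y_p$. Conversely, a mark of $S(\emptyset',p)$ is not in
$Y_p$. It is in $X_p$ because its finitely many answers are correct for
$\emptyset'_s$ for all large $s$.
\medskip\\
ii) A halting computation asks finitely many questions. So, for all $s$
beyond some $s_0$, the set $S(\emptyset'_s,p)$ is the finite set
$S(\emptyset',p)$. Each $s\leq s_0$ contributes at most $s$ marks to
$X_p$.
\end{proof}

\begin{remark}\mbox{}\\
The ingredients of this lemma are classical. Viewing oracle computations
as finite objects with positive and negative conditions is the textbook
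approach to relative recursiveness (Rogers, 1967 \cite{rogers}). Running
them with $\emptyset'_s$ is the idea of the limit lemma (Shoenfield, 1959
\cite{shoenfield}). Point i is also close to the description of limits of
nondecreasing $\emptyset'$-recursive sequences as lower limits of
recursive sequences (Harris, 2008 \cite{harris}, and Kach, 2008
\cite{kach}). None of these results is used here.
\end{remark}

%
\section{Representations of integers}
%
The notions in this section are those of Ferbus-Zanda \& Grigorieff, 2002
\cite{fg02}.

\subsection{Effective representations}

Let $PR_k$ be the set of partial recursive functions from $\N^k$ to $\N$,
and let $(\varphi_e)$ be the usual enumeration of $PR_1$. Let $\Eff$ be
the set of \emph{effective operations}, i.e.\ of maps $F:PR_1\to PR_1$
such that $(e,x)\mapsto F(\varphi_e)(x)$ is partial recursive. By the
$s$-$m$-$n$ theorem, these are the maps induced by recursive
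transformations of indices.

\begin{definition}\label{def:rep}
Each of the following partial maps is undefined outside the cases listed.
\medskip\\
1) \textbf{Church representations}, on $\Eff$.\\
For $n\in\N$, let $\It_n(f)=f^{(n)}$ be the $n$-th iterate of $f$, with
$f^{(0)}$ the identity.\footnote{Example 2.3 of \cite{fg02} has
$\It_0(f)=f$, whereas Example 2.2 and the proofs of that paper use the
identity. The other convention only shifts the exponent by $1$ in
\S\ref{sub:church}.}
Then $\Church^{\N}(F)=n$ if and only if $F=\It_n$. The map
$\Church^{\Z}$ obeys the same rule for $n\geq0$ and assigns negative
values to negative iterators. Only its nonnegative values will matter.
\medskip\\
2) \textbf{Cardinal representations}, on $PR_1$ and on
$PR_1\times PR_1$.\\
If $f,g$ have finite domains $X,Y$, then
\[
\card^{\N}(f)=\card(X),\qquad \card^{\Z}(f,g)=\card(X)-\card(Y).
\]
3) \textbf{Ordinal representation}, on $PR_2$.\\
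Let $R\subseteq\N^2$ be the domain of $f$, and let $D$ be the set of
integers occurring in pairs of $R$. Let $\preceq$ be the reflexive and
transitive closure of $R$ on $D$, and write $x\sim y$ for
$x\preceq y\preceq x$. Then $\ord(f)=n$ if the quotient order
$D/{\sim}$ is a chain with $n$ elements. In particular, $R=\emptyset$
represents $0$.
\end{definition}

\subsection{Kolmogorov complexity of a representation}

Let $\mathcal E$ be one of the four spaces in Def.~\ref{def:rep}. A family
$(\Phi_p)$ of elements of $\mathcal E$, indexed by programs, is
\emph{effective} if it can be evaluated uniformly in $p$. For functions,
this means that $(p,x)\mapsto\Phi_p(x)$ is partial recursive. For pairs,
it means that both components are effective. For operations, it means
that $(p,e,x)\mapsto\Phi_p(\varphi_e)(x)$ is partial recursive.

\begin{definition}\label{def:Krho}\mbox{}\\
An effective family $(V_p)$ is \emph{strongly universal} if, for each
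effective family $(\Phi_p)$, there are a recursive $h$ and a constant $c$
such that $\Phi_p=V_{h(p)}$ and $|h(p)|\leq|p|+c$ for all $p$. Given such
a family in $\mathcal E$ and a representation $\rho$ on $\mathcal E$, set
\[
K_\rho(n)=\min\{|p| : \rho(V_p)=n\}.
\]
\end{definition}

As in \cite{fg02}, a strongly universal family is fixed in each space.
Its existence is classical and serves only to define $K_\rho$; the proofs
apply to any choice. The definition gives at once the counterpart of (A).
\begin{itemize}
\item[(C)] \emph{For each effective family $(\Phi_p)$ there is a constant
$c$ such that $\rho(\Phi_p)=n$ implies $K_\rho(n)\leq|p|+c$.}
\end{itemize}

The cardinal and ordinal representations depend only on domains, and the
domains of effective families of functions are exactly the uniformly
r.e.\ families of sets. For these representations we therefore work
directly with r.e.\ sets and relations.

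%
\section{Main Theorem}
%
\subsection{Statement and earlier proofs}

\begin{theorem}[Ferbus-Zanda \& Grigorieff, 2002 \cite{fg02}]
\label{thm:main}\mbox{}\\
The complexities of the representations of Def.~\ref{def:rep} satisfy
\begin{gather*}
K^{\N}_{\Church}\eqct K^{\Z}_{\Church}\onN\eqct K,\qquad
K^{\N}_{\card}\eqct K^\infty,\\
K^{\Z}_{\card}\onN\eqct K',\qquad K_{\ord}\eqct\Kpi,
\end{gather*}
and
\[
K^{\N}_{\Church}\eqct K^{\Z}_{\Church}\onN\supct K^{\N}_{\card}
\supct K^{\Z}_{\card}\onN\supct K_{\ord}.
\]
\end{theorem}

The equalities are proved in \S\ref{sub:church}--\S\ref{sub:ord}. The
strict inequalities then follow from Prop.~\ref{prop:strict}.

The difficulty lies in the bounds $K^{\Z}_{\card}\onN\leqct K'$ and
$K_{\ord}\leqct\Kpi$, where an oracle has to be removed. This is where
the present proof differs from earlier work.
\begin{itemize}
\item In \cite{fg02}, each of these bounds has its own construction,
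based on Chaitin's ``harmless overshoot'': guess the oracle's answers,
test the guesses, and at each error cancel the output and restart. Here
both bounds are read off Lemma~\ref{lem:diff}. There are no restarts to
analyse, since each mark is right or wrong on its own.
\item The longer paper by the same authors, 2006 \cite{fgset}, treats
the number of classes of an r.e.\ equivalence relation in place of
ordinals. It obtains its equalities from exact descriptions of classes of
partial functions, domains included (cf.\ its Thms.~1.6 and 1.7). Those
descriptions are finer than Theorem~\ref{thm:main} requires. For
instance, we need no converse to point ii of the lemma.
\end{itemize}
The easy arguments in \S\ref{sub:church}, \S\ref{sub:card} and point 1 of
\S\ref{sub:zcard} are essentially those of \cite{fg02}.

\subsection{$K_{\Church}$ and $K$}\label{sub:church}

\begin{theorem}
$K^{\N}_{\Church}\eqct K^{\Z}_{\Church}\onN\eqct K$.
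\end{theorem}

\begin{proof}
Both representations give the value $n\geq0$ to $\It_n$ and to nothing
else, whence the first equality.
\medskip\\
1) Let $\Succ$ be the successor function. Consider the machine which, on
input $p$, computes $V_p(\Succ)(0)$, prints it in unary and halts. If
$V_p=\It_n$, its output is $n$. By (A), $K\leqct K^{\N}_{\Church}$.
\medskip\\
2) Let $\Phi_p(f)(x)$ be $f^{(n)}(x)$ if $U$, with empty oracle, halts on
$p$ with output $n$. Let it be undefined if $U$ does not halt. This is an
effective family of operations, and $\Phi_p=\It_n$ in the first case. By
(C), $K^{\N}_{\Church}\leqct K$.
\end{proof}

\subsection{$K^{\N}_{\card}$ and $K^\infty$}\label{sub:card}

\begin{theorem}
$K^{\N}_{\card}\eqct K^\infty$.
\end{theorem}

\begin{proof}\mbox{}\\
1) On input $p$, enumerate the set $V_p$ and print a $1$ for each new
element. By (A), $K^\infty\leqct K^{\N}_{\card}$.
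\medskip\\
2) The sets $S(\emptyset,p)$ are uniformly r.e., so \eqref{eq:count} and
(C) give $K^{\N}_{\card}\leqct K^\infty$.
\end{proof}

\subsection{$K^{\Z}_{\card}\onN$ and $K'$}\label{sub:zcard}

\begin{theorem}
$K^{\Z}_{\card}\onN\eqct K'$.
\end{theorem}

\begin{proof}\mbox{}\\
1) If $\card^{\Z}(V_p)=n\geq0$, both sets in the pair $V_p$ are finite.
By (B), a machine with oracle $\emptyset'$ can compute their cardinals
from $p$, print the difference and halt. By (A),
$K'\leqct K^{\Z}_{\card}\onN$.
\medskip\\
2) Suppose $U$ halts on $p$ with oracle $\emptyset'$ and output $n$. By
Lemma~\ref{lem:diff}, the sets $Y_p\subseteq X_p$ are finite and
\[
\card(X_p)-\card(Y_p)=\card(X_p\setminus Y_p)=n.
\]
Applying (C) to the family $(X_p,Y_p)$ gives
$K^{\Z}_{\card}\onN\leqct K'$.
\end{proof}

\subsection{$K_{\ord}$ and $\Kpi$}\label{sub:ord}

We use two familiar devices from the theory of r.e.\ equivalence
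relations (cf.\ Gao \& Gerdes, 2001 \cite{gao}): counting classes by their
least elements, and gluing consecutive integers along an r.e.\ set.

\begin{theorem}
$K_{\ord}\eqct\Kpi$.
\end{theorem}

\begin{proof}\mbox{}\\
1) The set $D$ and the equivalence $\sim$ associated to $V_p$ are r.e.\
uniformly in $p$, so $\emptyset'$ decides them. On input $p$, examine
$x=0,1,2,\ldots$ and print a $1$ whenever $x$ is in $D$ and is equivalent
to no smaller element. Exactly one symbol is printed for each class. By
(A), $\Kpi\leqct K_{\ord}$.
\medskip\\
2) Take $X_p,Y_p$ from Lemma~\ref{lem:diff}. Uniformly in $p$, enumerate
$X_p$ without repetition, with at most one element at each stage. Call
$t\in\N$ a \emph{cut} if stage $t$ produces an element of
$X_p\setminus Y_p$. By the lemma, there are exactly $U^{\emptyset'}(p)$
cuts.

An integer $t$ is not a cut if and only if stage $t$ produces nothing or
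produces an element of $Y_p$. This is an r.e.\ condition, so the
relations
\[
R_p=\{(x,y)\in\N^2 : x\leq y\}\ \cup\
    \{(t+1,t) : t\text{ is not a cut}\}
\]
are uniformly r.e. For $x<y$, an $R_p$-path leads from $y$ down to $x$ if
and only if there is no cut $t$ with $x\leq t<y$. The quotient order thus
consists of the intervals obtained by splitting $\N$ just after each cut,
in their natural order. Hence $U^{\emptyset'}(p)=n$ implies
$\ord(R_p)=n+1$. It follows that
\[
K_{\ord}(n+1)\ \leq\ \Kpi(n)+O(1)\ \leq\ \Kpi(n+1)+O(1).
\]
The first inequality is (C). The second is (A), applied to the machine
which simulates $U$ and omits the first $1$. Finally, $K_{\ord}(0)$ is
finite and can be absorbed in the constant. Thus $K_{\ord}\leqct\Kpi$.
\end{proof}

\begin{remark}\mbox{}\\
Avoiding restarts also closes a gap in the construction as printed in
\S3.5 of \cite{fg02}. There, each wrong guess causes all points built so
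far to be identified with $0$. A program which prints $n$ symbols and
then queries the oracle on $0,1,2,\ldots$ causes infinitely many wrong
guesses, so the resulting quotient has a single point, whatever $n$ is.
In the proof above, a wrong mark glues two neighbouring integers and
leaves every cut in place. Computations with infinitely many questions
therefore need no separate treatment.
\end{remark}

\end{document}
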